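\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{exa}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}_{n,T}}
\newcommand{\hth}{\hat\theta_{n,T}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{\textsc{A Short Proof of Asymptotic Normality for the Space Time Autoregressive Model with Artificial Neural Network}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}
Wang and Andrews \cite{WA18} added a neural network term to the spatial autoregression, and in \cite{WA} they carried this construction over to data recorded on a lattice at successive times. Their model extends the linear space-time autoregression
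\[
Y_t=\sum_{k=0}^p\phi_kW_nY_{t-k}+X_t\beta+\varepsilon_t .
\]
The term $k=0$ is the awkward one: it puts a determinant into the likelihood and makes one regressor correlated with the error. The main result of \cite{WA} is that, for a known and possibly non-Gaussian error density, the maximum likelihood estimator is consistent and asymptotically normal, with the inverse information as covariance.

For linear models, Lee (2004) \cite{Lee} and Yu, de Jong and Lee (2008) \cite{YJL} analyzed the Gaussian likelihood through martingale central limit theorems for linear-quadratic forms. Robinson (2010) \cite{Rob} and Jin and Wang \cite{JW} studied non-Gaussian likelihoods in a single cross section. For the network model, the only proof we know is that of \cite{WA}. It computes the Hessian, bounds it block by block, and invokes a central limit theorem for stationary sequences.

In this paper we give a shorter proof, which needs no ready-made central limit theorem, no martingale decomposition and no mixing estimate. A single law of large numbers handles every average. Consistency comes from Jensen's inequality applied with a perturbed error density. One integration by parts then gives both the normality of the score and the information equality. In these arguments the network enters only through one growth bound.

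Several ideas are borrowed. That a nearly constant Hessian forces normality is a principle of Le Cam's theory; see Sweeting (1980) \cite{Sw} and Geyer (2013) \cite{Ge}. Our integration by parts is a finite-dimensional, non-Gaussian version of the Stein-type argument of Nualart and Ortiz-Latorre (2008) \cite{NO} and Nourdin and Nualart (2010) \cite{NN}. Perturbing the density is the device behind the Donsker--Varadhan formula for relative entropy. The edge effect is treated by the polynomial approximation method of Demko, Moss and Smith (1984) \cite{DMS}.

One correction to \cite{WA} is unavoidable: its assumptions do not always identify the network. Section 4 gives a counterexample and proves a sufficient condition. We prove convergence to the identified set with no identification assumption, and asymptotic normality whenever the estimator is consistent. Since asymptotic normality implies consistency, this correction discards no case in which the theorem is true.

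\section{PSTAR-ANN$(p)$ model}
The locations $s$ form a lattice $\Lambda=\{1,\dots,n_1\}\times\{1,\dots,n_2\}$ with $n=n_1n_2$ points, where $n_1,n_2\ge2$. With $Y_t=(y_{s,t})_{s\in\Lambda}$ and covariates $x_{s,t}\in\R^q$, the model is
\begin{equation}\label{model}
y_{s,t}=\sum_{k=0}^p\phi_k(W_nY_{t-k})_s+g(x_{s,t},\theta)+\varepsilon_{s,t},
\qquad g(x,\theta)=x^\top\beta+\sum_{j=1}^h\lambda_jF(x^\top\gamma_j).
\end{equation}
Here $F(r)=1/(1+\exp(-r))$ and $\theta=(\phi_0,\dots,\phi_p,\beta,\lambda,\gamma_1,\dots,\gamma_h)\in\Theta$. A star marks true values.

We write $i=(s,t)$, $D=\Lambda\times\{1,\dots,T\}$ and $N=nT$. Sums over $i$ run over $D$, and limits are taken as $\min(n_1,n_2,T)\to\infty$, at arbitrary relative rates. The symbol $\nabla$ refers to $\theta$. Constants $C$ do not depend on $\Lambda$, $T$, $i$ or $\theta$.

\section{The Model and the Likelihood Function}
\subsection{The Model}
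Let $L$ be the backshift in time, $\phi(\zeta)=\sum_{k=0}^p\phi_k\zeta^k$, and
\[
\cA=I-\phi^*(L)W_n,\qquad \xi_i=g(x_i,\theta^*)+\varepsilon_i,\qquad G=W_n(I-\phi_0^*W_n)^{-1}.
\]
The data are the causal solution $Y=\cA^{-1}\xi$ of \eqref{model}. Under Assumption \ref{causal} below, $\cA^{-1}$ is a power series in $L$ with summable coefficients and constant term $(I-\phi_0^*W_n)^{-1}$. Thus
\begin{equation}\label{innov}
W_nY_t=G\varepsilon_t+(\text{a function of the covariates and of }\varepsilon_{t-1},\varepsilon_{t-2},\dots).
\end{equation}

\subsection{Likelihood Function}
Put $z_i=(\varepsilon_i,(W_nY_t)_s,\dots,(W_nY_{t-p})_s,x_i)$. For $z=(e,y_0,\dots,y_p,x)$ define
\[
d(\theta,z)=\sum_{k=0}^p(\phi_k^*-\phi_k)y_k+g(x,\theta^*)-g(x,\theta),
\]
so that the residual at $\theta$ is $\varepsilon_i+d(\theta,z_i)$. Since $F,F',F''$ are bounded, on the convex hull of a compact $\Theta$ we have
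\begin{equation}\label{growth}
|d|+|\nabla d|\le C(1+|z|),\qquad |\nabla^2d|\le C(1+|z|^2).
\end{equation}
Let $f$ be the error density, $\ell=\ln f$ and $J_n(a)=n^{-1}\ln\det(I-aW_n)$. Given the covariates and the initial values, the log-likelihood is
\[
\LL(\theta)=NJ_n(\phi_0)+\sum_i\ell\big(\varepsilon_i+d(\theta,z_i)\big).
\]
The first six assumptions are numbered as in \cite{WA}, with unused parts omitted.

\begin{ass}\label{compact}
$\Theta$ is compact and $\theta^*$ lies in its interior.
\end{ass}
\begin{ass}
$\sup_\Theta|\phi_0|<1$.
\end{ass}
\begin{ass}
$W_n$ is the row-standardized queen matrix: $(W_ny)_s$ is the average of $y$ over the $3$, $5$ or $8$ points of $\Lambda$ at sup-distance one from $s$.
\end{ass}
\begin{ass}\label{causal}
On each lattice, $\det(I-\phi(\zeta)W_n)\ne0$ for $|\zeta|\le1$ and $\theta\in\Theta$.
\end{ass}
\begin{ass}\label{ergodic}
The field $(x_i)_{i\in\Z^3}$ is stationary, ergodic and independent of the errors.
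\end{ass}
\begin{ass}
The errors $(\varepsilon_i)_{i\in\Z^3}$ are i.i.d.\ with density $f$, mean $0$ and variance $1$.
\end{ass}

Two conventions of \cite{WA} are made explicit here. Assumption \ref{causal} restricts the parameter region, as in the discussion there. One may instead impose it at $\theta^*$ alone, with the coefficients of $\cA^{-1}$ summable uniformly in $n$, which is how the proofs in \cite{WA} use it. Our proof covers both versions. Assumption \ref{ergodic} spells out the exogeneity and the space-time stationarity on which the likelihood and the ergodic arguments of \cite{WA} rest.

The matrix $W_n$ is stochastic, and it is self-adjoint when each site is weighted by its number of neighbors. Its eigenvalues therefore lie in $[-1,1]$. It follows that $J_n$ is concave on $(-1,1)$, with
\begin{equation}\label{jac}
J_n'(\phi_0^*)=-n^{-1}\tr G,\qquad J_n''(\phi_0^*)=-n^{-1}\tr G^2 .
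\end{equation}

\section{Model Identification}
Almost surely, the likelihood is constant on the set
\[
\Theta^*=\{\theta\in\Theta:\ \phi_k=\phi_k^*\text{ for all }k,\ \ g(x_i,\theta)=g(x_i,\theta^*)\text{ a.s.}\}.
\]
Global identification thus requires $\Theta^*=\{\theta^*\}$. To secure it, \cite{WA} places two restrictions from Medeiros \emph{et al.} \cite{MTR} on the true parameter.

\medskip
\noindent\textbf{Restriction 1.} $\lambda_1\ge\dots\ge\lambda_h$.

\noindent\textbf{Restriction 2.} $\lambda_j\ne0$ and $\gamma_{j1}>0$ for every $j$.
\medskip

The next lemma says when they suffice. Results of this kind go back to Sussmann \cite{Su}, and the use of poles to Fefferman \cite{Fe}.

\begin{lem}\label{ident}
Suppose that Assumption \ref{compact} holds, Restrictions 1--2 hold on $\Theta$, the $\gamma_j^*$ are distinct, and the support of $x_i$ has an interior point. Then $\Theta^*=\{\theta^*\}$.
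\end{lem}
\begin{proof}
Let $\theta\in\Theta^*$. By analyticity, $g(x,\theta)-g(x,\theta^*)$ vanishes on $\R^q$. Write it as $x^\top(\beta-\beta^*)+\sum_va_vF(x^\top v)$, with $v$ running over the distinct vectors among the $\gamma_j$ and $\gamma_j^*$. Their first coordinates are positive, so we can fix $x$ making the numbers $|x^\top v|$ positive and distinct. Replace $x$ by $rx$ and continue the identity to complex $r$. If some $a_v\ne0$, take such a $v$ with $|x^\top v|$ largest. Its term alone has a pole at $r=\mathrm i\pi/x^\top v$, a contradiction.

So all $a_v$ vanish, $\beta=\beta^*$, and the pairs $(\lambda_j,\gamma_j)$ are a permutation of the pairs $(\lambda_j^*,\gamma_j^*)$. Restriction 1 is strict at the interior point $\theta^*$, so the permutation is the identity.
\end{proof}

The $\gamma_j^*$ are automatically distinct when the information is nonsingular, since otherwise two components of the score coincide. Some condition on the support, however, is needed. The following example is not used in the proofs.

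\begin{exa}
Take $q=h=1$, all $\phi_k^*=0$, Gaussian errors, and $x_i$ i.i.d.\ uniform on $\{1,2,3\}$. For $\lambda,\gamma>0$, the three values of $g$ are in one-to-one correspondence with
\[
g(1)=\beta+\lambda F(\gamma),\quad 2g(1)-g(2)=\lambda\{2F(\gamma)-F(2\gamma)\},\quad
\frac{3g(1)-g(3)}{2g(1)-g(2)}=\frac{3F(\gamma)-F(3\gamma)}{2F(\gamma)-F(2\gamma)} .
\]
The last ratio exceeds $2$ by strict concavity of $F$ on $(0,\infty)$, and it tends to $2$ as $\gamma\to0$ and as $\gamma\to\infty$. Hence it takes some noncritical value twice. Solving for $\lambda$ and $\beta$ gives two parameters with the same law of the data, and no estimator is consistent at both.

Yet if $\Theta$ consists of two small closed balls around them, both satisfy all assumptions of \cite{WA}. In particular the information is nonsingular. Indeed, by \eqref{hess} below it dominates the limiting second moment matrix of $\nabla d$. That matrix is positive definite because the $(W_nY_{t-k})_s$ and $x_{s,t}$ are independent and nondegenerate, and the triangular system above has nonzero Jacobian.
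\end{exa}

\section{Asymptotic Results}
Let $\hth$ be any measurable maximizer of $\LL$ on $\Theta$. We first dispose of the edge effect. Let $\rho(s)$ be the sup-distance from $s$ to the boundary sites of $\Lambda$. For fixed $r$, the proportion of sites with $\rho(s)\le r$ tends to zero. Regard $P_n=W_n\cA^{-1}$ as a matrix indexed by $\Lambda\times\Z$, and extend its rows by zeros to $\Z^3$.

\begin{lem}\label{edge}
Under Assumptions \ref{compact}--\ref{causal}, there is a translation-invariant matrix $\bar P$ on $\Z^3$ such that $P_n$ and $\bar P$ have absolute row sums at most $C$, and the $\ell^1$ distance between their rows at $(s,t)$ tends to $0$ as $\rho(s)\to\infty$, uniformly in $\Lambda$ and $t$. Also, $J_n$ converges with all derivatives, locally uniformly on $(-1,1)$, to a function $J$.
\end{lem}
\begin{proof}
There is $\kappa\in(0,1)$ such that, for every eigenvalue $\tau$ of every $W_n$,
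\[
\kappa\le|1-\tau\phi^*(\zeta)|\le1/\kappa\qquad(|\zeta|=1).
\]
The upper bound is clear. For the lower bound, choose $r>1$ such that replacing each $\phi_k^*$ by $r^k\phi_k^*$ keeps $\theta^*$ in $\Theta$. The zeros of $1-\tau\phi^*$ then have modulus above $r$, and factoring gives the bound $(1-|\phi_0^*|)(1-1/r)^p$. (Under the uniform summability version of Assumption \ref{causal} the lower bound is immediate.)

On the weighted space $\ell^2(\Lambda\times\Z)$, the adjoint of $\cA$ is $\cA^\dagger=I-\phi^*(L^{-1})W_n$. Diagonalizing $W_n$ and taking Fourier transforms in time gives $\|I-\kappa^2\cA^\dagger\cA\|\le1-\kappa^4$. Hence
\[
P_n=\sum_{k\ge0}\kappa^2W_n(I-\kappa^2\cA^\dagger\cA)^k\cA^\dagger .
\]
The $k$th term is a polynomial in $W_n,L,L^{-1}$, of degree at most $2k+2$ in $W_n$, with coefficients independent of $\Lambda$. Each of its rows has at most $C(k+1)^3$ nonzero entries. Each has Euclidean norm at most $C(1-\kappa^4)^k$, since the weights lie between $3$ and $8$. Its absolute row sums are therefore at most $C(k+1)^{3/2}(1-\kappa^4)^k$, which is summable in $k$.

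Define $\bar P$ by the same series, with $W_n$ replaced by the eight-neighbor average $\bar W$ on $\Z^2$. The $k$th terms of the two series have identical rows wherever $\rho(s)>2k+2$. So the same bounds hold for $\bar P$, and the first claim follows.

Finally, $J_n(a)=-\sum_{k\ge1}a^k\tr(W_n^k)/(nk)$. The numbers $\tr(W_n^k)/n$ lie in $[0,1]$ and converge to the diagonal entry of $\bar W^k$. This proves the second claim.
\end{proof}

\subsection{Consistency Results}
Write $\psi=f'/f$.
\begin{ass}\label{density}
$f$ is positive and $C^2$, and for some $c\ge0$ we have $|\psi(e)|^4+|f''(e)/f(e)|\le C(1+|e|^c)$ and $\E|\varepsilon_i|^{c+2}<\infty$.
\end{ass}
\begin{ass}\label{moment}
$\E|x_i|^m<\infty$, where $m=\max(2,1+c/4)$.
\end{ass}
Assumption \ref{density} is contained in Assumptions 8 and 10 of \cite{WA}. Assumption \ref{moment} is weaker than the moment of order $\max(2,c)$ required there. Since $\psi'=f''/f-\psi^2$,
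\begin{equation}\label{psi}
|\ell(e)|\le C(1+|e|^m),\qquad|\psi(e)|\le C(1+|e|^{c/4}),\qquad \psi(e)^2+|\psi'(e)|\le C(1+|e|^c).
\end{equation}

Let $\bar z_i=(\varepsilon_i,(\bar P\xi)_{s,t},\dots,(\bar P\xi)_{s,t-p},x_i)$, and let $\bar z$ be its value at the origin. An ergodic field and an independent i.i.d.\ field are jointly ergodic, so $(\bar z_i)$ is stationary and ergodic. We use the mean ergodic theorem \cite[Chapter 6]{Kr}: the averages of an integrable stationary ergodic field over boxes converge in $L^1$ to its mean as the shortest side tends to infinity. Approximation by simple functions extends this to values in a separable Banach space, such as $C(\Theta)$.

\begin{lem}\label{lln}
Under Assumptions \ref{compact}--\ref{moment}, let $H(\theta,z)$ be continuous, with
\[
|H(\theta,z)|\le Cw(z),\qquad w(z)=(1+|e|^c)(1+|z|^2)+|z|^m .
\]
Then $\E H(\theta,\bar z)$ is continuous on $\Theta$, and
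$\E\sup_\Theta\big|N^{-1}\sum_iH(\theta,z_i)-\E H(\theta,\bar z)\big|\to0$.
\end{lem}
\begin{proof}
Consider the norms $\|U\|_i=\{\E(1+|\varepsilon_i|^c)|U|^2\}^{1/2}+\{\E|U|^m\}^{1/m}$. By independence and the moment assumptions, $\|\varepsilon_j\|_i$, $\|x_j\|_i$ and $\|\xi_j\|_i$ are bounded over all $i,j$. Lemma \ref{edge} and the triangle inequality give $\E w(z_i)+\E w(\bar z_i)\le C$, and $\|z_i-\bar z_i\|_i\to0$ uniformly as $\rho(s)\to\infty$.

Put $\Delta_i=\sup_\Theta|H(\theta,z_i)-H(\theta,\bar z_i)|$, so that $\E\Delta_i\le C$. Take any sequence of lattices and indices with $\rho(s)\to\infty$. Then $\Delta_i\to0$ in probability, because $H$ is continuous and the law of $\bar z_i$ is fixed. The sequence is uniformly integrable, because $\Delta_i$ is at most $Cw(\bar z_i)$ plus a term tending to $0$ in $L^1$. Thus $\E\Delta_i\to0$ uniformly as $\rho(s)\to\infty$, and $N^{-1}\sum_i\E\Delta_i\to0$. Now apply the ergodic theorem to $H(\cdot,\bar z_i)$. Continuity follows by dominated convergence.
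\end{proof}

Write $\varepsilon$ for the first coordinate of $\bar z$, and $\bar d=d(\theta,\bar z)$. By \eqref{growth}, \eqref{psi} and Lemmas \ref{edge}--\ref{lln}, $N^{-1}\{\LL(\theta)-\LL(\theta^*)\}$ converges in $L^1$, in the supremum norm on $\Theta$, to the continuous function
\[
M(\theta)=J(\phi_0)-J(\phi_0^*)+\E\ell(\varepsilon+\bar d)-\E\ell(\varepsilon).
\]
Jensen's inequality gives $M\le0$, but strictness at each sample size need not survive the limit. Perturbing $f$ supplies it.

\begin{lem}\label{max}
Under Assumptions \ref{compact}--\ref{moment}, $M(\theta)<0$ for every $\theta\in\Theta\setminus\Theta^*$.
\end{lem}
\begin{proof}
Suppose $M(\theta)\ge0$. Let $a$ be bounded and continuous with $\int af=0$. For small $|\eta|$, the function $(1+\eta a)f$ is a positive density. The likelihood built from this density and $\theta$, divided by the true likelihood, has mean one. By Jensen's inequality,
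\[
\E\Big[\LL(\theta)-\LL(\theta^*)+\sum_i\ln\big\{1+\eta a(\varepsilon_i+d(\theta,z_i))\big\}\Big]\le0 .
\]
Divide by $N$ and use Lemma \ref{lln} to get $\E\ln\{1+\eta a(\varepsilon+\bar d)\}\le-M(\theta)\le0$. Taking $\eta=0$ shows $M(\theta)=0$, and differentiating at $\eta=0$ shows $\E a(\varepsilon+\bar d)=0$. As $a$ was arbitrary, $\varepsilon+\bar d$ has the law of $\varepsilon$. Consequently
\[
J(\phi_0)=J(\phi_0^*),\qquad \E\bar d^{\,2}=-2\,\E\varepsilon\bar d .
\]
On the other hand, \eqref{innov}, \eqref{jac} and the concavity of $J_n$ give
\[
\frac1N\sum_i\E\,\varepsilon_id(\theta,z_i)=(\phi_0^*-\phi_0)\frac{\tr G}{n}\ge J_n(\phi_0)-J_n(\phi_0^*).
\]
In the limit $\E\varepsilon\bar d\ge0$, and hence $\bar d=0$ almost surely.

Suppose that $\phi_k\ne\phi_k^*$ for some $k$, and take the least such $k$. By \eqref{innov}, the vector $(d(\theta,z_{s,t}))_s$ is $(\phi_k^*-\phi_k)G\varepsilon_{t-k}$ plus an independent vector. Since $\tr GG^\top\ge\tr G^2\ge\frac14\tr W_n^2\ge n/32$, Lemma \ref{lln} gives $\E\bar d^{\,2}\ge(\phi_k^*-\phi_k)^2/32$, a contradiction. So $\phi_k=\phi_k^*$ for all $k$, and $\bar d=0$ now says that $\theta\in\Theta^*$.
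\end{proof}

\begin{thm}\label{cons}
Under Assumptions \ref{compact}--\ref{moment}, $\operatorname{dist}(\hth,\Theta^*)\xrightarrow{p}0$. In particular, $\hth\xrightarrow{p}\theta^*$ if the model is identified, for instance under the conditions of Lemma \ref{ident}.
\end{thm}
\begin{proof}
Uniform convergence and $\LL(\hth)\ge\LL(\theta^*)$ give $M(\hth)\ge-o_p(1)$. By Lemma \ref{max} and compactness, $M$ is bounded above by a negative constant outside any open neighborhood of $\Theta^*$.
\end{proof}

\subsection{Asymptotic Distribution}
Define
\[
A=-\lim N^{-1}\E\nabla^2\LL(\theta^*),\qquad B=\lim N^{-1}\E\big[\nabla\LL(\theta^*)\nabla\LL(\theta^*)^\top\big].
\]
We shall see that both limits exist under the assumptions already made.
\begin{ass}\label{nonsing}
$A$ is invertible.
\end{ass}

Each linear combination of the scores will turn out to have the form $\delta(v)$ in the next lemma.

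\begin{lem}\label{clt}
Let $\varepsilon_D=(\varepsilon_i)_{i\in D}$ be i.i.d.\ and satisfy Assumption \ref{density}. Let $v=K\varepsilon_D+b$, where $K$ is a nonrandom $N\times N$ matrix with absolute row sums at most $C$, and $b$ is independent of $\varepsilon_D$ with $\E b_i^2\le C$. Put
\[
\delta(v)=-\tr K-\sum_i\psi(\varepsilon_i)v_i,\qquad Q(v)=\tr K^2-\sum_i\psi'(\varepsilon_i)v_i^2 .
\]
If $Q(v)/N$ converges in $L^1$ to a constant $\sigma^2$, then $\E\delta(v)^2/N\to\sigma^2$ and $\delta(v)/\sqrt N\xrightarrow{d}\mathcal N(0,\sigma^2)$.
\end{lem}
\begin{proof}
The variable $v_i-K_{ii}\varepsilon_i$ is independent of $\varepsilon_i$ and bounded in $L^2$, so $\E(1+|\varepsilon_i|^c)v_i^2\le C$. By \eqref{psi}, each $\psi(\varepsilon_i)v_i$ lies in $L^2$, and $\E|Q(v)|\le CN$. The vector $Kv=K^2\varepsilon_D+Kb$ has the same form as $v$, with $K^2$ in place of $K$, so these facts apply to it too. With $\partial_i=\partial/\partial\varepsilon_i$, direct differentiation gives
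\[
\sum_iv_i\,\partial_i\delta(v)=-\sum_i\psi'(\varepsilon_i)v_i^2-\sum_j\psi(\varepsilon_j)(Kv)_j=Q(v)+\delta(Kv).
\]
Let $\Phi$ be $C^1$ with bounded derivative. As a function of $\varepsilon_i$, the product $f(\varepsilon_i)v_i\Phi(\delta(v))$ has derivative
\[
f(\varepsilon_i)\big\{(\psi(\varepsilon_i)v_i+K_{ii})\Phi(\delta(v))+\Phi'(\delta(v))\,v_i\,\partial_i\delta(v)\big\}.
\]
By the bounds above and Cauchy--Schwarz, $v_i\Phi(\delta(v))$ and both terms in braces have finite absolute means. So for almost all values of the other variables, the product and its derivative are integrable on $\R$, and the derivative integrates to zero. Summing over $i$ yields
\begin{equation}\label{stein}
\E\big[\delta(v)\Phi(\delta(v))\big]=\E\big[\{Q(v)+\delta(Kv)\}\Phi'(\delta(v))\big].
\end{equation}

Taking $\Phi=1$ gives $\E\delta(v)=0$, and likewise $\E\delta(Kv)=0$. Taking $\Phi(y)=y$ then gives $\E\delta(v)^2=\E Q(v)$, which proves the first claim. The same identity for $Kv$ gives $\E\delta(Kv)^2\le CN$. Hence $\Gamma=\{Q(v)+\delta(Kv)\}/N\to\sigma^2$ in $L^1$.

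Finally, let $\chi$ be the characteristic function of $\delta(v)/\sqrt N$. With $\Phi(y)=\exp(\mathrm iry/\sqrt N)$, identity \eqref{stein} reads $\chi'(r)=-r\,\E[\Gamma\,\Phi(\delta(v))]$. Thus $|\chi'(r)+\sigma^2r\chi(r)|\le|r|\,\E|\Gamma-\sigma^2|$. The derivative of $\exp(\sigma^2r^2/2)\chi(r)$ therefore tends to zero locally uniformly, and $\chi(r)\to\exp(-\sigma^2r^2/2)$.
\end{proof}

\begin{thm}
Under Assumptions \ref{compact}--\ref{moment}, the limits $A$ and $B$ exist and are equal. Suppose also that Assumption \ref{nonsing} holds and that the model is identified, or merely that $\hth\xrightarrow{p}\theta^*$. Then
\[
\sqrt{nT}\,(\hth-\theta^*)\xrightarrow{d}\mathcal N(0,\Omega),\qquad\Omega=A^{-1}BA^{-1}=A^{-1}.
\]
\end{thm}
\begin{proof}
We first linearize the score. We use a difference quotient of $\psi$, because bounding the Hessian at an intermediate point would cost more moments of $x_i$ than we have. With $d=d(\theta,z)$ and $\theta_r=\theta^*+r(\theta-\theta^*)$, set
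\[
H(\theta,z)=\Big(\int_0^1\psi'(e+rd)\,dr\Big)\nabla d(\theta,z)\int_0^1\nabla d(\theta_r,z)^\top dr+\psi(e)\int_0^1\nabla^2d(\theta_r,z)\,dr .
\]
This matrix is continuous in $(\theta,z)$, and since $d(\theta^*,z)=0$,
\[
H(\theta,z)(\theta-\theta^*)=\psi(e+d)\nabla d(\theta,z)-\psi(e)\nabla d(\theta^*,z).
\]
The first integral is at most $C(1+|e|^c+|d|^{m-2})$ in absolute value. For $|d|\le1$ this follows from the bound on $\psi'$ in \eqref{psi}. For $|d|>1$ the integral equals $\{\psi(e+d)-\psi(e)\}/d$, and we use the bound on $\psi$ and $c/4-1\le m-2$. So \eqref{growth} gives $|H|\le Cw(z)$.

Let $\Pi$ be the projection onto the $\phi_0$ coordinate. Then
\begin{gather}
\nabla\LL(\theta)=\nabla\LL(\theta^*)-NA_N(\theta)(\theta-\theta^*),\label{linear}\\
A_N(\theta)=-\frac1N\sum_iH(\theta,z_i)-\Pi\int_0^1J_n''\big(\phi_0^*+r(\phi_0-\phi_0^*)\big)\,dr.\nonumber
\end{gather}
By Lemmas \ref{edge} and \ref{lln}, $A_N$ converges in $L^1$, in the supremum norm on $\Theta$, to a continuous nonrandom function. As $A_N(\theta^*)=-N^{-1}\nabla^2\LL(\theta^*)$, the limit $A$ exists and is the value of this function at $\theta^*$.

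Next fix a direction $u$, with components $u_0,\dots,u_p$ along $\phi_0,\dots,\phi_p$, and put
\[
v_i=-u^\top\nabla d(\theta^*,z_i)=\sum_{k=0}^pu_k(W_nY_{t-k})_s+u^\top\nabla g(x_i,\theta^*).
\]
Then $v=K\varepsilon_D+b$, where $K$ is the restriction of $\sum_ku_kL^kP_n$ to $D\times D$, and $b$ depends only on the covariates and the errors at times $t\le0$. Lemma \ref{edge} gives the bounds on $K$ and $b$ required in Lemma \ref{clt}. By \eqref{innov}, $K$ is block triangular in time with diagonal blocks $u_0G$. So $\tr K=Tu_0\tr G$ and $\tr K^2=Tu_0^2\tr G^2$, and \eqref{jac} gives
\begin{equation}\label{hess}
u^\top\nabla\LL(\theta^*)=\delta(v),\qquad
-u^\top\nabla^2\LL(\theta^*)u=Q(v)+\sum_i\psi(\varepsilon_i)\,u^\top\nabla^2g(x_i,\theta^*)u .
\end{equation}
The last sum is $o(N)$ in $L^1$ by Lemma \ref{lln}, since $\varepsilon_i$ is independent of $x_i$ and $\E\psi(\varepsilon_i)=\int f'=0$. Hence $Q(v)/N\to u^\top Au$ in $L^1$. As $u$ was arbitrary, Lemma \ref{clt} shows that $B=A$ and $N^{-1/2}\nabla\LL(\theta^*)\xrightarrow{d}\mathcal N(0,A)$.

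Finally, $\hth\xrightarrow{p}\theta^*$, by Theorem \ref{cons} or by hypothesis, so $A_N(\hth)\xrightarrow{p}A$. With probability tending to one, this matrix is invertible and $\hth$ is an interior point, at which the score vanishes. On that event \eqref{linear} gives
\[
\sqrt N(\hth-\theta^*)=A_N(\hth)^{-1}N^{-1/2}\nabla\LL(\theta^*),
\]
and Slutsky's lemma completes the proof.
\end{proof}

\end{document}
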